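# Making Every Stationary Point Tolerant to Label Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boosting algorithms learn a weighted vote by local descent on a potential function. Long and Servedio showed that every convex potential is defeated by uniform label noise on some separable problem. Several non-convex potentials were proposed in response, but without a distribution-free guarantee. In this paper we prove a sufficient condition on a potential for all stationary points of its risk to tolerate label noise. Given only a margin $\gamma$ and an accuracy $\epsilon$, we construct one potential that works for every distribution with that margin and every noise rate $\eta\le 1/2-\epsilon$. Its stationary points have noise-free error at most $\epsilon/(1-2\eta)$ under uniform noise, and noisy error at most $\eta+\epsilon$ under non-uniform noise. The $t$-logistic loss has the same property once $t$ is of order $\epsilon^{-1}\log(1/\gamma\epsilon)$. We show that the logarithmic dependence on $\gamma$ is optimal, and that the usual potential booster attains our bounds without knowing the noise rate.

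## 1. Introduction

Many methods for learning a classifier choose a decreasing function of the margin, called a potential, and reduce its average by local steps. AdaBoost, LogitBoost and logistic regression are examples. On separable data with correct labels they drive the error to zero.

Label noise changes this. Long and Servedio [2] proved that for every convex potential and every uniform noise rate in $(0,1/2)$, there is a separable problem on which boosting does no better than a fair coin. Their result raised the following problem.

> Is there a potential, chosen without knowing the noise rate, for which ordinary descent over weighted votes learns every distribution with a given margin from noisy labels?

Ghosh, Manwani and Sastry [1] showed that a *symmetric* loss, one with $L(z)+L(-z)$ constant, has the same global risk minimizers with and without uniform noise. This does not answer the question, because descent need not find a global minimizer. The convex symmetric losses are linear, and their minimizers over a ball can be useless even on noise-free data [3]. In making this last observation, Long and Servedio asked which conditions on a potential reconcile robustness with accuracy.

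In this paper we answer the question affirmatively. We apply the symmetry condition of [1] to the weight that a potential gives to an example, rather than to the potential itself. Label noise then subtracts a constant from this weight. If the weight changes slowly with the logarithm of the margin, a classifier can absorb the constant by changing its scale. The unknown noise rate then determines the size of the learnt vote and has little effect on its sign.

Section 2 reviews earlier work and lists our contributions. Section 3 states the problem. Section 4 proves the sufficient condition, applies it to several potentials, and gives a matching necessary condition. Section 5 analyzes three descent algorithms, and Section 6 concludes.

## 2. Prior Work

Earlier methods either adapt the learner to the noise or rely on a fixed loss.

### 2.1. Approaches That Adapt the Learner

When a uniform noise rate is known, a loss can be corrected so that its noisy risk equals the original noise-free risk [4]. Halfspaces with a margin can also be learnt by modifying the perceptron update [5].

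Under non-uniform noise bounded by $\eta$, also called Massart noise, noisy error $\eta+\epsilon$ is achievable in polynomial time [6, 7]. Efficient statistical query algorithms essentially cannot improve on $\eta$ for general halfspaces [8].

The work closest to ours is that of Chandrasekaran, Kontonis, Stavropoulos and Tian [9], and of Diakonikolas and Zarifis [10]. They reach error $\eta+\epsilon$ with $\tilde O(\gamma^{-2}\epsilon^{-2})$ examples by weighting a leaky ReLU gradient with the inverse of the current margin. We borrow this weighting, and our Theorem 2 is a general form of the separating hyperplane lemmas of [9]. Their updates contain $\eta$, or a known link function describing the noise. An unknown rate has to be handled by a search over different updates.

Boosting can also be made robust by giving up weighted votes in favour of branching programs, trees or other models [11, 12, 13].

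### 2.2. Approaches Based on a Fixed Loss

The guarantees of [1] and [14] for symmetric losses concern global minimizers. Stationary points of a sigmoid risk are known to be informative under non-uniform noise, but only for well-behaved distributions such as log-concave ones [15]. Convex losses fail under non-uniform noise even when the margin is fixed in advance [6].

SavageBoost [16], RobustBoost [17] and $t$-logistic regression [18] use non-convex potentials to resist noise. The evidence for their tolerance is experimental; see also [19]. We know of no earlier potential that has been proved to answer the question of Section 1.

Our contributions are as follows. We give a sufficient condition for all stationary points to be accurate (Theorem 2). We construct potentials that satisfy it for all noise rates at once (Theorem 3), and we prove that the $t$-logistic loss satisfies it for large $t$ (Theorem 5). For uniform noise alone, we show that even a convex potential suffices once the margin is fixed (Theorem 6). We prove that the dependence on the margin in Theorem 3 is optimal (Theorem 7). Finally, we give guarantees for boosting and for clipped stochastic gradient descent (Theorems 8–10).

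## 3. Problem Statement

We consider two classes. A feature vector $x$ is drawn from an unknown distribution and has noise-free label $y_x\in\{1,-1\}$. The observed label $\hat y$ is $-y_x$ with probability $\eta_x<1/2$, and $y_x$ otherwise. The noise is *uniform* if $\eta_x=\eta$ for all $x$. It is *non-uniform, bounded by $\eta$*, if $\eta_x\le\eta$ for all $x$.

Throughout, $0<\gamma\le1$ and $0<\epsilon<1/2$. Logarithms are natural unless a base is shown.

### 3.1. Potentials and Stationary Points

Let $\mathcal F$ be a linear space of bounded measurable functions. The problem has *margin* $\gamma$ if some $f^*\in\mathcal F$ satisfies
$$\gamma\le y_xf^*(x)\le1\quad\text{almost surely.}$$
This covers the Euclidean margin of a halfspace and the $\ell_1$ margin of a vote of base classifiers.

A *potential* is a continuously differentiable, non-increasing function $\phi:\mathbb R\to\mathbb R$ with $\phi'(0)<0$ and $\phi(z)\to0$ as $z\to\infty$. This is the definition of [2] with convexity omitted. We write $a=-\phi'$. The noisy risk and its derivative in the direction $v$ are
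$$R(f)=E[\phi(\hat yf(x))],\qquad DR(f)[v]=-E[a(\hat yf(x))\,\hat y\,v(x)].$$
A classifier $f\in\mathcal F$ is *stationary* if $DR(f)[v]=0$ for all $v\in\mathcal F$. This includes global minima, local minima and saddle points.

### 3.2. Local Noise Tolerance

The noise-free and noisy errors of $f$ are
$$\mathrm{err}(f)=P[y_xf(x)\le0],\qquad \mathrm{err}^\eta(f)=E\big[\eta_x+(1-2\eta_x)\mathbf 1\{y_xf(x)\le0\}\big].$$
The second bounds $P[\mathrm{sign}f(x)\ne\hat y]$, however ties are broken.

**Definition 1.** An unbounded potential is *$(\gamma,\epsilon)$-tolerant* if the following holds for every problem with margin $\gamma$, every $\eta\in(0,1/2-\epsilon]$ and all noise rates $\eta_x\le\eta$. Every stationary point $f$ satisfies
$$\mathrm{err}^\eta(f)\le\eta+\epsilon.$$

Under uniform noise, $\mathrm{err}^\eta(f)=\eta+(1-2\eta)\,\mathrm{err}(f)$. The conclusion then becomes
$$\mathrm{err}(f)\le\frac{\epsilon}{1-2\eta}.\tag{1}$$

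Unboundedness keeps the definition from being vacuous. It ensures that stationary points exist whenever $\mathcal F$ has finite dimension and $\eta_x>0$, as the proof of Theorem 8 shows.

## 4. Sufficient Conditions for Local Noise Tolerance

Define the *kernel* and the *weight* of a potential by
$$k(z)=a(z)+a(-z),\qquad \omega(z)=a(z)/k(z),$$
the latter wherever $k(z)>0$. The function $1-\omega$ is the inverse link of the theory of proper losses [20]. The kernel is even, and the weight is a symmetric loss in the sense of [1]:
$$\omega(z)+\omega(-z)=1.$$

**Lemma 1.** *For every $p\in[0,1]$ and every $z$ with $k(z)>0$,*
$$(1-p)\,a(z)-p\,a(-z)=k(z)\,(\omega(z)-p).$$
*Consequently, if $z_x=y_xf(x)$ and $k(z_x)>0$ almost surely, then*
$$DR(f)[v]=-E\big[k(z_x)(\omega(z_x)-\eta_x)\,y_xv(x)\big].\tag{2}$$

*Proof.* By symmetry, $(1-p)\omega(z)-p(1-\omega(z))=\omega(z)-p$. Multiplying by $k(z)=k(-z)$ gives the first claim. Averaging over $\hat y$ given $x$ gives the second. ∎

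We call a potential *regular* if $k$ is positive and non-increasing on $[0,\infty)$ and $\omega$ is non-increasing.

**Theorem 2.** *Let $\phi$ be regular. Let $c,\rho>0$, $\theta\le1/2$ and $g\in\mathcal F$, and write $m_x=y_xg(x)$. Assume that*

- *(A) $s\,a(s)\le c\theta$ and $s\,a(-s)\ge c(1-\theta)$ for all $s\ge\rho$;*
- *(B) $m_x\ge4\rho$ and $\eta_x\le\omega(m_x)$ almost surely.*

*Then every $f\in\mathcal F$ satisfies*
$$c\,(\mathrm{err}^\eta(f)-\theta)\le DR(f)[f-g].\tag{3}$$
*In particular, every stationary point has $\mathrm{err}^\eta(f)\le\theta$.*

*Proof.* Fix $x$, and write $z=y_xf(x)$, $m=m_x$ and $p=\eta_x$. By (2), the right side of (3) is the expectation of
$$Q=k(z)(\omega(z)-p)(m-z).$$
Condition (A) at $s=m$ gives $\omega(m)\le\theta$, so $p\le\theta\le1/2$. It suffices to show that $Q\ge c(p-\theta)$ when $z>0$, and that $Q\ge c(1-p-\theta)$ when $z\le0$.

- **Case $0<z\le m$.** Here $\omega(z)\ge\omega(m)\ge p$, so $Q\ge0\ge c(p-\theta)$.

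- **Case $z>m$.** Lemma 1 and (A) give
$$Q=\big(p\,z\,a(-z)-(1-p)\,z\,a(z)\big)\Big(1-\frac mz\Big)\ge c(p-\theta)\Big(1-\frac mz\Big).$$
This is at least $c(p-\theta)$, because $p\le\theta$.

- **Case $z=-s$ with $s\ge\rho$.** In the same way,
$$Q=\big((1-p)\,s\,a(-s)-p\,s\,a(s)\big)\Big(1+\frac ms\Big)\ge c(1-p-\theta)\Big(1+\frac ms\Big).$$
This is at least $c(1-p-\theta)$, because $p+\theta\le1$.

- **Case $-\rho<z\le0$.** We have $k(z)\ge k(\rho)\ge a(-\rho)\ge c/(2\rho)$. Also $\omega(z)\ge1/2$ and $m-z\ge4\rho$. Hence $Q\ge c(1-2p)\ge c(1-p-\theta)$.

Taking expectations completes the proof. ∎

**Remark 1.** Take $g=Tf^*$, whose margins lie in $[\gamma T,T]$. Condition (B) asks that the weight stay above the noise rate up to $T$. Condition (A) asks, among other things, that it be below $\theta$ from $\gamma T/4$ onwards. Thus $\theta$ can be close to $\eta$ if $\omega$ changes little over a factor $4/\gamma$. The scale $T$ depends on $\eta$, but it appears only in the analysis.

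### 4.1. Potentials Built from Ramp, Sigmoid and Probit Losses

Let $S:\mathbb R\to[0,1]$ be non-increasing and 1-Lipschitz, with $S(u)+S(-u)=1$ and $\int_0^\infty S<\infty$. After rescaling, the three continuous losses studied in [1] qualify:
$$S_{\rm ramp}(u)=\min\{1,(\tfrac12-u)_+\},\qquad S_{\rm sig}(u)=\frac1{1+e^{4u}},\qquad S_{\rm probit}(u)=1-\Phi(2u).$$
Here $\Phi$ is the standard normal distribution function. Let $\kappa(z)=\mathrm{sign}(z)\log\max\{1,|z|\}$. For $\alpha>0$, define
$$\phi(z)=\int_z^\infty\frac{S(\alpha\kappa(s))}{\max\{1,|s|\}}\,ds.\tag{4}$$
For example, the ramp gives $\phi(z)=(\frac12-\alpha\log z)_+^2/(2\alpha)$ for $z\ge1$.

**Theorem 3.** *With $\alpha=\epsilon/\log(4/\gamma)$, the potential (4) is $(\gamma,\epsilon)$-tolerant. Moreover, for each $\eta\in(0,1/2-\epsilon]$ there is a $T>0$ such that, on every problem with margin $\gamma$ and noise bounded by $\eta$,*
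$$\mathrm{err}^\eta(f)\le\eta+\epsilon+DR(f)[f-Tf^*]\qquad\text{for all }f\in\mathcal F.\tag{5}$$
*For the ramp, we can take $T\le(4/\gamma)^{1/(2\epsilon)}$.*

*Proof.* The integral converges because $S$ is integrable on $[0,\infty)$. Since $S$ is symmetric and $\kappa$ is odd,
$$k(z)=\frac1{\max\{1,|z|\}},\qquad\omega(z)=S(\alpha\kappa(z)).$$
So $\phi$ is regular. It is unbounded because $a(-s)\ge1/(2s)$ for $s\ge1$.

The weight is continuous, equals $1/2$ at $1$, and tends to $0$. Choose $\rho\ge1$ with $\omega(\rho)=\eta+\epsilon$. For $s\ge\rho$ we have $s\,a(s)=\omega(s)$ and $s\,a(-s)=1-\omega(s)$. Thus (A) holds with $c=1$ and $\theta=\eta+\epsilon$.

Let $T=4\rho/\gamma$ and $g=Tf^*$, so that $4\rho\le m_x\le T$. Since $S$ is 1-Lipschitz,
$$\omega(m_x)\ge\omega(T)\ge\omega(\rho)-\alpha\log(4/\gamma)=\eta.$$
Thus (B) holds, and Theorem 2 gives (5). For the ramp, $T=e^{(1/2-\eta)/\alpha}\le(4/\gamma)^{1/(2\epsilon)}$. ∎

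**Remark 2.** In the setting of [2], the distribution is uniform on a multiset of $n$ examples and the noise is uniform. If $\epsilon<(1-2\eta)/n$, then (1) shows that every stationary point classifies all $n$ examples correctly.

**Remark 3.** The margin need not hold everywhere. Suppose that $0<y_xf^*(x)\le1$ almost surely and $P[y_xf^*(x)<\gamma]\le\nu$. At an exceptional point we still have $p\le\omega(m)$. So $Q\ge0$ for $z\le m$, and $Q\ge-(1/2-p)$ for $z>m$. In either case, $Q$ is at least the conditional noisy error minus one. Every stationary point therefore has $\mathrm{err}^\eta(f)\le\eta+\epsilon+\nu$.

**Remark 4.** The theorem also covers networks $f(x)=\sum_jb_j\sigma(w_j\cdot x)$ of any width, where $b\ne0$ and $\sigma(u)=\max\{u,\zeta u\}$ with $0<\zeta\le1$. Suppose that $\|x\|\le1$ and $y_x\,w^*\cdot x\ge\gamma$ for a unit vector $w^*$. Fix any value $\sigma'(0)\in[\zeta,1]$.

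If the back-propagated gradient with respect to the $w_j$ vanishes, then $f$ is stationary in the linear space of functions $\sum_jb_j\sigma'(w_j\cdot x)\,v_j\cdot x$. This space contains $f$, by taking $v_j=w_j$. It also contains a function of margin $\zeta\gamma$, by taking $v_j=\mathrm{sign}(b_j)w^*/\|b\|_1$ as in [21]. Hence, with a $(\zeta\gamma,\epsilon)$-tolerant potential, every such network has noisy error at most $\eta+\epsilon$.

### 4.2. The $t$-logistic Loss

For $t>1$, define $\pi(z)\in(0,1)$ by
$$z=\frac{(1-\pi)^{1-t}-\pi^{1-t}}{t-1}.$$
The $t$-logistic loss of Ding and Vishwanathan [18] is $\phi(z)=-\log\pi(z)$. It is an unbounded potential. They work with $1<t<2$, whereas our guarantee needs larger $t$.

**Lemma 4.** *The $t$-logistic loss is regular, with $\omega=1-\pi$. For $s\ge0$, let $q=\omega(s)$ and $r=q/(1-q)$. Then*
$$s=\frac{q^{1-t}(1-r^{t-1})}{t-1},\qquad s\,a(-s)=\frac{1-r^{t-1}}{(t-1)(1+r^t)},\qquad a(s)=r\,a(-s).\tag{6}$$

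*Proof.* We have $\pi(-z)=1-\pi(z)$ and $\pi'=1/(\pi^{-t}+(1-\pi)^{-t})$. Hence $a(z)=\pi'(z)/\pi(z)$ and $a(-z)=\pi'(z)/(1-\pi(z))$. This gives $\omega=1-\pi$, which is decreasing. Substituting $\pi(s)=1-q$ and $\pi'(s)=q^t/(1+r^t)$ gives (6).

Next, $1/k(s)=V(q)+V(1-q)$, where $V(q)=q^{1-t}-q^{2-t}$. On $(0,1)$,
$$V''(q)=(t-1)\,q^{-t-1}\big(t-(t-2)q\big)>0.$$
So $V(q)+V(1-q)$ is convex and symmetric about $1/2$, and is therefore non-increasing on $(0,1/2]$. Since $q$ decreases with $s$, the kernel is non-increasing. ∎

**Theorem 5.** *If $t\ge1+\frac2\epsilon\log\frac8{\gamma\epsilon}$, the $t$-logistic loss is $(\gamma,\epsilon)$-tolerant. In fact, in the setting of Definition 1, its stationary points satisfy $\mathrm{err}^\eta(f)\le(1+2\epsilon)\eta$.*

*Proof.* Let
$$q_0=(1+\epsilon)\eta,\qquad r_0=\frac{q_0}{1-q_0},\qquad\theta=(1+2\epsilon)\eta\le\eta+\epsilon\le\tfrac12.$$
Then $r_0\le2q_0\le(1+\epsilon)(1-2\epsilon)\le1-\epsilon$. Put $\xi=r_0^{t-1}$. The assumption on $t$ gives
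$$\xi\le e^{-(t-1)\epsilon}\le\frac\epsilon8,\qquad(1+\epsilon)^{t-1}\ge e^{(t-1)\epsilon/2}\ge\frac8\gamma.$$

Define $\rho,T>0$ by $\omega(\rho)=q_0$ and $\omega(T)=\eta$. The first identity in (6) gives
$$T/\rho\ge(1+\epsilon)^{t-1}(1-\xi)\ge4/\gamma.$$
Hence $g=Tf^*$ satisfies (B).

For $s\ge\rho$ we have $r\le r_0$, so (6) gives
$$(t-1)\,s\,a(-s)\ge\frac{1-\xi}{1+\xi}\ge1-\frac\epsilon4,\qquad(t-1)\,s\,a(s)\le r_0.$$
Take $c=(1-\epsilon/4)/((t-1)(1-\theta))$. The second inequality of (A) is immediate. The first follows from
$$(t-1)\,c\theta\ge\frac{(1-\epsilon/4)(1+2\epsilon)\eta}{1-q_0}\ge\frac{(1+\epsilon)\eta}{1-q_0}=r_0.$$
Theorem 2 now applies. ∎

### 4.3. A Convex Potential for Uniform Noise

In the counterexample of [2], the margin is chosen after the potential. The next result shows that this order is essential. We keep the weight of Section 4.1 and use the constant kernel.

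**Theorem 6.** *Let $\alpha=\epsilon\gamma$ and $\phi(z)=\int_z^\infty S_{\rm ramp}(\alpha\kappa(s))\,ds$. This is a convex potential. On every problem with margin $\gamma$ and uniform noise of any rate $\eta<1/2$, every minimizer of $R$ satisfies (1).*

*Proof.* Here $k=1$ and $a=\omega$ is non-increasing, so $\phi$ is convex. Let $T=e^{(1/2-\eta)/\alpha}$, so that $\omega(T)=\eta$. At a minimizer $f$, equation (2) with $v=f-Tf^*$ gives $E[Q]=0$, where
$$Q=(\omega(z)-\eta)(m-z),\qquad z=y_xf(x),\qquad m=Ty_xf^*(x)\in[\gamma T,T].$$

If $z\le0$, then $Q\ge(1/2-\eta)\gamma T$. If $0<z\le m$ or $z\ge T$, then $Q\ge0$. If $m<z<T$, then $0\le\omega(z)-\eta\le\alpha\log(T/z)$, and so
$$Q\ge-\alpha z\log(T/z)\ge-\alpha T/e.$$
Therefore $(1/2-\eta)\,\gamma\,\mathrm{err}(f)\le\alpha/e$, which implies (1). ∎

Compared with this result, the non-convex potential (4) also tolerates non-uniform noise, and its parameter depends only logarithmically on $\gamma$.

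### 4.4. The Weight Must Vary Slowly

The following theorem applies to every potential, regular or not.

**Theorem 7.** *Let $0<s<s'\le s/(3\gamma)$, with $k(s),k(s')>0$ and $1/2\ge\omega(s)>\omega(s')$. Put*
$$\Delta=\omega(s)-\omega(s'),\qquad\eta=\frac{\omega(s)+\omega(s')}2.$$
*There is a two-dimensional problem with margin $\gamma$ and uniform noise rate $\eta$ that has a stationary point $f$ with $\mathrm{err}(f)\ge\Delta/7$.*

*Proof.* Let $r\in\{s,s'\}$ minimize $r\,k(r)$, and call the minimum $\Psi$. Write $G(z)=k(z)(\omega(z)-\eta)$. Then
$$G(s)=k(s)\Delta/2,\qquad G(s')=-k(s')\Delta/2,\qquad0<G(-r)\le k(r).$$
Take three points with label $+1$ and probabilities proportional to
$$\mu_1=\frac1{r\,G(-r)},\qquad\mu_2=\frac2{s\,G(s)},\qquad\mu_3=\frac1{s'\,|G(s')|}.$$
Let $\mathcal F$ be spanned by the functions with values
$$f=(-r,\,s,\,s'),\qquad f^*=(u,\,u,\,1),\qquad\text{where }u=\frac1{s'(1/r+2/s)}.$$
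We have $\gamma\le s/(3s')\le u\le1$, so the problem has margin $\gamma$.

The vector with entries $\mu_iG(f_i)$ is $(1/r,\,2/s,\,-1/s')$. It is orthogonal to both $f$ and $f^*$, so $f$ is stationary by (2). The classifier $f$ errs on the first point. Since $\mu_1\ge1/\Psi$ and $\mu_2+\mu_3\le6/(\Delta\Psi)$, its error is at least $\Delta/(\Delta+6)\ge\Delta/7$. ∎

**Remark 5.** Consider a regular $(\gamma,\epsilon)$-tolerant potential with $\gamma<1/3$ and $\epsilon\le1/4$. By (1) and Theorem 7, once its weight is at most $1/4$, it can fall by at most $14\epsilon$ over a factor $1/(3\gamma)$. Thus the rate $\alpha=\epsilon/\log(4/\gamma)$ in Theorem 3 is optimal up to a constant, for small $\gamma$ and $\epsilon$.

The weight must also tend to zero. Otherwise $a(-s)\le Ca(s)$ for some constant $C$ and all $s\ge0$, and $\phi$ would be bounded. The margins at which the weight equals $1/4$ and $1/8$ therefore differ by a factor of at least $(3\gamma)^{1-1/(112\epsilon)}$. So the range of scales $(1/\gamma)^{\Theta(1/\epsilon)}$ in Theorem 3 is unavoidable.

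## 5. Descent Algorithms

In this section the problem has margin $\gamma$ and the noise is bounded by some $\eta\in(0,1/2-\epsilon]$. None of the algorithms is given $\eta$.

For the potential (4) with $\alpha\le1$, we have $0\le a\le1$. The function $a$ is constant on $[-1,1]$ and satisfies $|a'(z)|\le(1+\alpha)/z^2$ almost everywhere outside it. Hence $a$ is 2-Lipschitz, and
$$R(f+v)\le R(f)+DR(f)[v]+\|v\|_\infty^2.\tag{7}$$
The same inequality holds for the empirical risk.

### 5.1. Boosting with Exact Line Search

We begin with the booster analyzed in [2], which works with the true noisy risk. Let $\mathcal F$ be spanned by base classifiers $h_1,\dots,h_d$ with values in $[-1,1]$. Start from $f_0=0$. In round $n$, choose $j$ to maximize $|DR(f_n)[h_j]|$, and let $f_{n+1}$ minimize $R$ on the line $f_n+\mathbb Rh_j$.

**Theorem 8.** *Use the potential of Theorem 3, and suppose that $\eta_x>0$ almost surely. Then the booster is well defined and*
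$$\limsup_{n\to\infty}\mathrm{err}^\eta(f_n)\le\eta+\epsilon.$$

*Proof.* Identify functions that agree almost surely. Let $\|f\|$ be the least $\ell_1$ norm of a coefficient vector representing $f$.

Suppose that $\|v_n\|\to\infty$. Along a subsequence, $v_n/\|v_n\|$ converges to some $v\ne0$, so $|v_n(x)|\to\infty$ with positive probability. Along that subsequence, Fatou's lemma gives
$$R(v_n)\ge E\big[\eta_x\,\phi(-|v_n(x)|)\big]\to\infty.$$
Thus the sublevel sets of $R$ are compact. In particular, all line searches have solutions and the sequence $(f_n)$ is bounded.

Let $\beta_n=\max_j|DR(f_n)[h_j]|$. By (7), round $n$ lowers the risk by at least $\beta_n^2/4$. Since $R\ge0$, we get $\beta_n\to0$. Now (5) gives
$$\mathrm{err}^\eta(f_n)\le\eta+\epsilon+\beta_n\|f_n-Tf^*\|,$$
and the last term tends to zero. ∎

### 5.2. Boosting from a Finite Sample

Let $H$ be a class of base classifiers with values in $[-1,1]$, closed under negation, whose convex hull contains $f^*$. Use the ramp potential of Theorem 3, and let $B=(4/\gamma)^{1/(2\epsilon)}$.

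Given $M$ independent noisy examples, start from $f_0=0$ and run $N$ rounds of
$$h_n\in\arg\max_{h\in H}\sum_{i=1}^Ma(\hat y_if_n(x_i))\,\hat y_i\,h(x_i),\qquad f_{n+1}=(1-\lambda)f_n+\lambda Bh_n,$$
where $\lambda=B^{-1}\sqrt{(1+\log B)/(8N)}$. We assume that the maximum is attained. This is boosting over convex combinations, in the manner of [22].

Let $\mathfrak R_M(H)=E\sup_{h\in H}\frac1M\sum_i\sigma_ih(x_i)$ be the Rademacher complexity of $H$, where the $\sigma_i$ are independent uniform signs.

**Theorem 9.** *With probability at least $1-\delta$,*
$$\frac1N\sum_{n=0}^{N-1}\mathrm{err}^\eta(f_n)\le\eta+\epsilon+B\sqrt{\frac{8(1+\log B)}N}+10B^2\,\mathfrak R_M(H)+3B\sqrt{\frac{\log(1/\delta)}M}.$$

The proof is in Appendix A. For each fixed $\epsilon$ and a binary base class, the numbers of rounds and examples needed are polynomial in $1/\gamma$ and the VC dimension. This does not conflict with the lower bound of [11] for black-box boosting, because each round here selects a best base classifier.

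### 5.3. Clipped Stochastic Gradient Descent

For halfspaces, clipping the derivative makes the cost polynomial in $1/\epsilon$ as well. Let $\|x\|\le1$ and $f^*(x)=w^*\cdot x$ with $\|w^*\|=1$. Use the ramp potential (4) with $\alpha=\epsilon/\log(8/\gamma)$.

Start from $w=0$ and run epochs $j=0,1,\dots,\lceil1/\alpha\rceil$. In epoch $j$, let
$$\tau_j=2^{-j},\qquad B_j=\frac{4\cdot2^j}\gamma,\qquad\lambda_j=\frac{2B_j}{\tau_j\sqrt n}.$$
Make $n$ updates, each on a fresh noisy example:
$$w\leftarrow\Pi_j\big(w+\lambda_j\min\{a(\hat y\,w\cdot x),\tau_j\}\,\hat y\,x\big).$$
Here $\Pi_j$ is the projection onto the ball of radius $B_j$.

**Theorem 10.** *In some epoch, the average of $E[\mathrm{err}^\eta]$ over the $n$ iterates at which updates are made is at most $\eta+\epsilon+8/(\gamma\sqrt n)$.*

*Proof.* Let $\rho=e^{(1/2-\eta-\epsilon)/\alpha}$, so that $\omega(\rho)=\eta+\epsilon$. Consider epoch $j=\lceil\log_2\rho\rceil$, which is at most $\lceil1/\alpha\rceil$. Its updates are stochastic gradient steps for the potential with derivative $-\bar a$, where $\bar a=\min\{a,\tau_j\}$.

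Since $\alpha\le1/2$, both $a(s)$ and $a(-s)$ are non-increasing for $s\ge0$. So is
$$\frac{\bar a(s)}{\bar a(-s)}=\min\Big\{1,\max\Big\{\frac{a(s)}{\tau_j},\frac{a(s)}{a(-s)}\Big\}\Big\}.$$
Thus the clipped potential is regular.

No clipping occurs when $|z|\ge2^j$. So (A) holds with $2^j$ in place of $\rho$, with $c=1$ and $\theta=\eta+\epsilon$. Since $B_j/\rho<8/\gamma$, we have $\omega(B_j)\ge\eta$, and (B) holds for $g=B_jf^*$. If $v_i$ is the stochastic gradient at the iterate $w_i$, Theorem 2 gives
$$E\big[v_i\cdot(w_i-B_jw^*)\mid w_i\big]\ge\mathrm{err}^\eta(w_i)-\eta-\epsilon.$$

Projection does not increase the distance to $B_jw^*$, and $\|v_i\|\le\tau_j$. Therefore
$$\|w_{i+1}-B_jw^*\|^2\le\|w_i-B_jw^*\|^2-2\lambda_j\,v_i\cdot(w_i-B_jw^*)+\lambda_j^2\tau_j^2.$$
The distance at the start of the epoch is at most $2B_j$. Summing over the epoch gives
$$\sum_iv_i\cdot(w_i-B_jw^*)\le2B_j\tau_j\sqrt n=\frac{8\sqrt n}\gamma.$$
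Taking expectations completes the proof. ∎

Thus $O(\gamma^{-2}\epsilon^{-3}\log(8/\gamma))$ examples suffice for the best iterate to have expected noisy error at most $\eta+2\epsilon$. A nearly best iterate can be selected on held-out noisy data. This sample size is larger than that of [9, 10]. The gain is that one potential and one run serve every noise rate.

## 6. Conclusions and Future Work

We have shown that potential boosting over weighted votes can tolerate label noise of unknown rate. The weight of a potential is a symmetric loss, so noise acts on it by a shift. A weight that varies slowly in the logarithm of the margin turns this shift into a change of scale, and all stationary points remain accurate. The argument gives explicit new potentials and a guarantee for $t$-logistic regression.

The potential must be chosen for a given margin and accuracy, and Theorem 7 shows that this cannot be avoided. We have not obtained a convergence rate for the line search booster, and the bound of Theorem 9 is exponential in $1/\epsilon$. It would be useful to know whether a booster with one fixed potential can run in time polynomial in both $1/\gamma$ and $1/\epsilon$. Time-varying potentials, such as that of RobustBoost, also remain to be analyzed.

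## Appendix A. Proof of Theorem 9

Let $\hat R$ be the empirical risk, and let $g=Tf^*$ be as in Theorem 3. Since $T\le B$ and $\lambda\le1$, the function $g$ and all iterates lie in $B\cdot\mathrm{conv}(H)$.

We first follow the standard non-convex Frank–Wolfe argument [23]. The choice of $h_n$ gives
$$D\hat R(f_n)[f_n-Bh_n]\ge D\hat R(f_n)[f_n-g].$$
Hence, by (7),
$$\hat R(f_{n+1})\le\hat R(f_n)-\lambda\,D\hat R(f_n)[f_n-g]+4\lambda^2B^2.$$
Also $\hat R(f_0)-\hat R(f_N)\le\phi(0)-\phi(B)\le(1+\log B)/2$. Summing over the rounds gives
$$\frac1N\sum_{n=0}^{N-1}D\hat R(f_n)[f_n-g]\le\frac{1+\log B}{2\lambda N}+4\lambda B^2=B\sqrt{\frac{8(1+\log B)}N}.\tag{8}$$

Next we use three standard facts [24].

1. For a class of functions with values in an interval of length $\ell$, with probability at least $1-\delta$, no expectation exceeds its sample mean by more than $2\mathfrak R_M+\ell\sqrt{\log(1/\delta)/(2M)}$.
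2. Composing with $L$-Lipschitz maps, which may depend on the example, multiplies $\mathfrak R_M$ by at most $L$.
3. Taking convex hulls leaves $\mathfrak R_M$ unchanged.

The derivative $DR(f)[f-g]$ is the expectation of $a(\hat yv)\,\hat y\,(g(x)-v)$ at $v=f(x)$. For $|v|\le B$, this expression lies in $[-2B,2B]$ and is $5B$-Lipschitz in $v$. So, with probability at least $1-\delta$, every $f\in B\cdot\mathrm{conv}(H)$ satisfies
$$DR(f)[f-g]\le D\hat R(f)[f-g]+10B^2\,\mathfrak R_M(H)+3B\sqrt{\frac{\log(1/\delta)}M}.$$
Combining this with (5) and (8) proves the theorem. ∎
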